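# Model selection for the $\ell_p$-loss without counting models: a short proof of the PCO rates on Besov bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacour, Massart and Rivoirard established adaptive rates over Besov bodies for the Penalized Comparison to Overfitting (PCO) estimator, in the sub-Gaussian sequence model with weighted $\ell_p$-loss. We give a short proof of their theorem, for the same estimator, every $p\ge1$ and all four zones. It needs neither sub-Weibull concentration nor a union bound over models. At each resolution level, the penalty dominates the noise of all models as soon as a few empirical means and maxima are not too large. The argument also yields a variant of the penalty with no logarithmic loss in the intermediate zone.

## 1 Introduction

Since the work of Birgé and Massart [BM01, Mas07], penalized estimators have usually been analysed in three steps. A deterministic inequality reduces the problem to the excess of the noise over the penalty. A concentration inequality controls this excess for one model. The resulting bounds are then summed over the collection, which requires counting the models.

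For non-quadratic losses, adaptation over Besov classes has mostly been obtained by other means, such as wavelet thresholding [DJKP95], Lepski's method [LMS97], a combination of both [Jud97], or heavy-tailed priors [ACE25]. Lacour, Massart and Rivoirard [LMR25] showed that one penalized minimization is enough. Their main result, Theorem 3.2 of [LMR25], gives the rates of the PCO estimator on Besov bodies for every $p\ge 1$. Its proof follows the three steps above. The second step relies on sharp inequalities for sums of sub-Weibull variables [KC22, ZW22], and the third is carried out separately for three collections of models.

We show here that these two steps can be replaced by one elementary argument.

### 1.1 The PCO procedure in the sub-Gaussian sequence model

For $j\ge-1$, let $\Lambda_j=\{(j,k):k\in\mathbb N,\ 0\le k<2^j\}$, and let $\Lambda=\bigcup_j\Lambda_j$. The data are
$$Y_{jk}=\theta_{jk}+\varepsilon\xi_{jk},\qquad (j,k)\in\Lambda^{(N)}=\bigcup_{j=-1}^J\Lambda_j,\qquad N=2^{J+1},\quad J\ge0 .$$
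The $\xi_{jk}$ are independent copies of a centered, non-degenerate variable $\xi$ such that
$$\mathbb P(|\xi|\ge y)\le2e^{-y^2/2},\qquad y\ge0. \tag{1}$$
We write $\sigma_u^u=\mathbb E|\xi|^u$. Given $1\le p<\infty$, the loss is
$$\|\vartheta\|_p^p=\sum_{(j,k)\in\Lambda}\omega_j|\vartheta_{jk}|^p,\qquad\omega_j=2^{j(p/2-1)}.$$

A model is a set $m\subset\Lambda^{(N)}$, and we put $m_j=m\cap\Lambda_j$. The procedure of [LMR25] combines three strategies $a\in\{H,I,S\}$. Each has a collection $\mathcal M^a$ and weights $x_j^a(d)$, with $x_j^a(0)=0$.

* **Strategy $H$.** For some $L\in\{0,\dots,J\}$, $m_j=\Lambda_j$ if $j\le L$ and $m_j=\emptyset$ otherwise. The weight is $x_j^H(d)=\frac p2\log d$.
* **Strategy $I$.** For some $L\in\{0,\dots,J\}$, $m_j=\Lambda_j$ if $j<L$, and $|m_{L+l}|=\lfloor2^{L+l}\eta_l\rfloor$ for $0\le l\le J-L$, where $\eta_l=2^{-lp/2}(l+1)^{-3}$. The weight is $x_j^I(d)=Kd\log(e2^j/d)$.
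* **Strategy $S$.** Every model is allowed. The weight is $x_j^S(d)=(p+1)\,d\,j_+$.

Set $t=\sqrt{2(p+1)\log N}$ and
$$P_u(d,x)=\tfrac32\sigma_u^u\,d+\kappa_u\,2^{(u/2-1)_+}\,d^{(1-u/2)_+}\,x^{u/2}.$$
With $x=x_j^a(d)$, define
$$\mathrm p_j^a(d)=\begin{cases}P_p(d,x)&\text{if }p\le2,\\ \min\big(P_p(d,x),\ t^{p-2}P_2(d,x)\big)&\text{if }p>2,\end{cases}
\qquad \mathrm{pen}(m,a)=2\varepsilon^p\sum_{j=-1}^J\omega_j\,\mathrm p_j^a(|m_j|). \tag{2}$$
Let $(\hat m,\hat a)$ minimize
$$-\sum_{(j,k)\in m}\omega_j|Y_{jk}|^p+\mathrm{pen}(m,a)$$
over $\mathfrak M=\{(m,a):m\in\mathcal M^a\}$. The PCO estimator is $\tilde\theta_{jk}=Y_{jk}\mathbf 1_{\{(j,k)\in\hat m\}}$.

It remains to specify the constants. In [LMR25], $K$ is a sufficiently large constant depending on $p$. Here any $K\ge2p+1$ will do. Of $\kappa_u>0$ we only require that
$$\mathbb P\big(|\xi|^u>\tfrac32\sigma_u^u+\kappa_ux^{u/2}\big)\le2e^{-x},\qquad x\ge1. \tag{3}$$
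The constants $\kappa_u$ of [LMR25] are chosen to satisfy a deviation inequality for sums of $D$ variables, of which (3) is the case $D=1$. They are therefore covered. By (1), so is the explicit value $\kappa_u=2^{u/2}$.

We write $j_+$ rather than $j$ in $x_j^S$ so that (2) makes sense for $j=-1$. Any bounded non-negative weight could be used at that level.

### 1.2 Contributions

Theorem 3.1 below is Theorem 3.2 of [LMR25]. The only outside result in our proof, beyond the inequalities of Jensen, Hölder and Markov, is the textbook moment bound for an i.i.d. sum.

The main observation is that the penalty can be read as a pathwise bound. We attach to each noise variable $\xi_k$ of a level a variable $U_k\geq 0$ with an exponential tail, in such a way that, for every set $E$,
$$\sum_{k\in E}|\xi_k|^u\le P_u\Big(|E|,\sum_{k\in E}U_k\Big).$$
The weight $x^I$ is exactly the bound that Jensen's inequality gives for $\sum_EU_k$ when the empirical mean of the $e^{U_k/K}$ is at most $e$. The weight $x^S$ is the bound obtained from $\max_kU_k$. Strategy $H$ only involves the empirical mean of the $|\xi_k|^u$.

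The number of models thus plays no role. This one argument replaces the concentration theorem of [LMR25], its two refined oracle inequalities and its three complexity computations. We do not reprove these intermediate results, nor the application to regression. In the sparse and frontier zones, we also use a single threshold in place of a comparison model with two cut-off levels.

Several ingredients are borrowed.

* Lemma 2.1 is a condensed form of Theorem 2.1 of [LMR25] and rests on the same idea. The passage from squares to $p$-th powers through $\max_k|\xi_k|$ also comes from there.
* Jensen's inequality is a known way to bound averages of the largest order statistics. It appears in the analysis of the Slope estimator [BLT18, LM18].
* The comparison models of the homogeneous and intermediate zones, and their bias bounds, are those of [LMR25]. The intermediate one goes back to [BM00, Mas07].
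* Bounding $\sum\min(|\theta_{jk}|,t)^p$ by geometric series around a critical level is classical in thresholding theory [DJKP95, Joh19].

Whatever we use of these ideas is proved below.

### 1.3 Plan of the paper and notation

Section 2 states the oracle inequality and Section 3 the rates. The proofs are gathered in Section 4.

We write $y\lesssim z$ if $y\le Cz$, where $C$ depends only on $p$, $\sigma_p$ and the tuning constants $\kappa_p,\kappa_2,K$. When a Besov ball is involved, $C$ may also depend on $s,r,\gamma$. We write $y\approx z$ if $y\lesssim z\lesssim y$. Note that $t\ge1$ and $J+2\lesssim t^2$.

## 2 Oracle approach and control of the noise

For a model $m$, let
$$B(m)=\sum_{(j,k)\in\Lambda\setminus m}\omega_j|\theta_{jk}|^p,\qquad V(m)=\varepsilon^p\sum_{(j,k)\in m}\omega_j|\xi_{jk}|^p,$$
so that $\|\tilde\theta-\theta\|_p^p=B(\hat m)+V(\hat m)$. The largest excess of the noise over the penalty is
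$$\Delta=\max_{(m,a)\in\mathfrak M}\big[2V(m)-\mathrm{pen}(m,a)\big]_+ .$$
The first result is deterministic. It holds for any collection and any non-negative penalty.

**Lemma 2.1.** *For every $(m,a)\in\mathfrak M$, $\ \|\tilde\theta-\theta\|_p^p\lesssim B(m)+\mathrm{pen}(m,a)+\Delta$.*

The second contains the whole probabilistic part of the proof.

**Proposition 2.2.** *For the penalty (2), $\ \mathbb E[\Delta]\lesssim\varepsilon^p(J+2)$.*

Together they give the oracle inequality
$$\mathbb E\|\tilde\theta-\theta\|_p^p\lesssim\min_{(m,a)\in\mathfrak M}\big\{B(m)+\mathrm{pen}(m,a)\big\}+\varepsilon^pt^2. \tag{4}$$

## 3 Minimax approach

For $s>0$ and $1\le r\le\infty$, put $\nu=s+\frac12-\frac1r$. The Besov ball $\mathcal B^s_{r,\infty}(R)$ is the set of sequences such that
$$\Big(\sum_k|\theta_{jk}|^r\Big)^{1/r}\le R\,2^{-j\nu}\qquad\text{for all }j\ge-1,$$
with the usual modification if $r=\infty$.

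**Theorem 3.1** ([LMR25], Theorem 3.2). *Let $s>1/r$, $\varepsilon\le R\le\varepsilon^{-1}$ and $(R/\varepsilon)^2\le N\le(R/\varepsilon)^\gamma$ for some $\gamma\ge2$. Then*
$$\sup_{\theta\in\mathcal B^s_{r,\infty}(R)}\mathbb E\|\tilde\theta-\theta\|_p^p\lesssim
\begin{cases}
R^{\frac p{2s+1}}\varepsilon^{\frac{2ps}{2s+1}}&\text{if }r\ge p,\\[2pt]
R^{\frac p{2s+1}}\varepsilon^{\frac{2ps}{2s+1}}|\log\varepsilon|^{\frac{s(p-2)_+}{2s+1}}&\text{if }\frac p{2s+1}<r<p,\\[2pt]
R^{\frac p{2s+1}}\varepsilon^{\frac{2ps}{2s+1}}|\log\varepsilon|^{\frac{ps}{2s+1}+1}&\text{if }r=\frac p{2s+1},\\[2pt]
R^{\frac{p-2}{2s+1-2/r}}\big(\varepsilon^2|\log\varepsilon|\big)^{\frac{p(s-1/r+1/p)}{2s+1-2/r}}&\text{if }r<\frac p{2s+1}.
\end{cases}$$

The four cases are called homogeneous, intermediate, frontier and sparse. As discussed in [LMR25], the logarithm in the intermediate case is absent from the minimax lower bound. Our proof shows how to remove it by changing the penalty.

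**Proposition 3.2.** *Select $\hat m$ among all subsets of $\Lambda^{(N)}$, with $\mathrm p_j^a$ replaced in (2) by*
$$\mathrm p_j^*(d)=\tfrac32\sigma_p^p\,d+\kappa_p\sum_{i=1}^d\Big(K\log\frac{e|\Lambda_j|}{i}\Big)^{p/2}.$$
*The resulting estimator satisfies Theorem 3.1 with no logarithmic factor in the intermediate case.*

This complement is not needed for Theorem 3.1. Penalties of this shape arise from the false discovery rate [ABDJ06], and Juditsky [Jud97] avoided the logarithmic loss with a different procedure.

## 4 Proofs

### 4.1 Proofs of the results of Section 2

#### 4.1.1 Proof of Lemma 2.1

Let $c>0$ satisfy $(1+c)^p=\frac32$, and let $C=(1+1/c)^p$. Separating the cases $|z|\le c|y|$ and $|z|>c|y|$ gives
$$|y+z|^p\le\tfrac32|y|^p+C|z|^p,\qquad y,z\in\mathbb R.$$
Put $W(E)=\sum_{(j,k)\in E}\omega_j|Y_{jk}|^p$. We apply this inequality to $\theta=Y-\varepsilon\xi$ on $m\setminus\hat m$, and to $Y=\varepsilon\xi+\theta$ on $\hat m\setminus m$:
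$$B(\hat m)\le B(m)+2W(m\setminus\hat m)+CV(m),\qquad 2W(\hat m\setminus m)\le3V(\hat m)+2CB(m).$$
The definition of $(\hat m,\hat a)$ links these two bounds, since it gives
$$W(m\setminus\hat m)\le W(\hat m\setminus m)+\mathrm{pen}(m,a)-\mathrm{pen}(\hat m,\hat a).$$
Therefore
$$B(\hat m)+V(\hat m)\le(1+2C)B(m)+CV(m)+2\,\mathrm{pen}(m,a)+2\big[2V(\hat m)-\mathrm{pen}(\hat m,\hat a)\big].$$
The bracket is at most $\Delta$, and $2V(m)\le\mathrm{pen}(m,a)+\Delta$. ∎

#### 4.1.2 Proof of Proposition 2.2

We use the following form of the Marcinkiewicz–Zygmund inequality [MZ37]: if $X_1,\dots,X_n$ are i.i.d. and centered and $q\ge2$, then $\mathbb E|\sum_k X_k|^q\le C_qn^{q/2}\,\mathbb E|X_1|^q$. Taking $q=2p$ and applying Markov's inequality, we get, for i.i.d. variables $Z_k$ and $h>0$,
$$\mathbb P\Big(\frac1n\sum_{k=1}^nZ_k>\mathbb EZ_1+h\Big)\lesssim h^{-2p}\,\mathbb E|Z_1|^{2p}\;n^{-p}. \tag{5}$$

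Fix a level $0\le j\le J$. Let $n=2^j$, and denote by $\xi_1,\dots,\xi_n$ the noise variables of this level. Let $u$ be an exponent used in (2), so that $u=p$ if $p\le2$ and $u\in\{2,p\}$ otherwise. Define
$$U_k=\Big(\kappa_u^{-1}\big(|\xi_k|^u-\tfrac32\sigma_u^u\big)_+\Big)^{2/u}.$$
Let $\Omega_j$ be the event on which, for each such $u$,
$$\text{(i) }\ \frac1n\sum_k|\xi_k|^u\le\frac32\sigma_u^u,\qquad\text{(ii) }\ \frac1n\sum_ke^{U_k/K}\le e,$$
$$\text{(iii) }\ \max_kU_k\le(p+1)j,\qquad\text{(iv) }\ \max_k|\xi_k|\le t.$$

**On $\Omega_j$, the penalty dominates the noise.** For any set $E$ of $d\ge1$ indices,
$$\sum_{k\in E}|\xi_k|^u\le\tfrac32\sigma_u^u\,d+\kappa_u\sum_{k\in E}U_k^{u/2}\le P_u\Big(d,\sum_{k\in E}U_k\Big), \tag{6}$$
because $y\mapsto y^{u/2}$ is concave if $u\le2$ and superadditive if $u\ge2$. By Jensen's inequality and (ii),
$$\sum_{k\in E}U_k\le Kd\log\Big(\frac1d\sum_{k\in E}e^{U_k/K}\Big)\le Kd\log\frac{en}d=x_j^I(d). \tag{7}$$
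By (iii), we also have $\sum_{k\in E}U_k\le x_j^S(d)$. Hence
$$\sum_{k\in E}|\xi_k|^u\le P_u\big(d,x_j^a(d)\big)$$
for $a\in\{I,S\}$. For $a=H$, the only non-empty set to consider is the whole level, and the same bound follows from (i). Finally, if $p>2$, then (iv) gives $\sum_E|\xi_k|^p\le t^{p-2}\sum_E\xi_k^2$. Thus, on $\Omega_j$,
$$\sum_{(j,k)\in m_j}|\xi_{jk}|^p\le\mathrm p_j^a(|m_j|)\qquad\text{for all }(m,a)\in\mathfrak M. \tag{8}$$

**We have $\mathbb P(\Omega_j^c)\lesssim n^{-p}$.** By (3), $\mathbb P(U_k>x)\le e^{1-x}$ for all $x\ge0$. So (iii) fails with probability at most $ne^{1-(p+1)j}\le en^{-p}$. By (1), (iv) fails with probability at most $2nN^{-p-1}\le2n^{-p}$.

The tail bound on $U_k$ says that it is stochastically dominated by one plus a standard exponential variable. Hence $\mathbb Ee^{\lambda U_k}\le e^\lambda/(1-\lambda)$ for $0\le\lambda<1$. Since $K\ge2p+1\ge3$,
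$$\mathbb Ee^{U_k/K}\le\tfrac32e^{1/3}<e-\tfrac12,\qquad\mathbb Ee^{2pU_k/K}\le(2p+1)e .$$
So (5) with $h=\frac12$ handles (ii).

For (i), we use (5) with $h=\sigma_u^u/2$. The constant has the announced dependence: all moments of $\xi$ are bounded through (1), and if $p>2$ then $\sigma_2\ge\sigma_p^p/\sigma_{2p-2}^{p-1}$ by the Cauchy–Schwarz inequality.

**Conclusion.** By (8),
$$\Delta\le2\varepsilon^p\Big(\omega_{-1}|\xi_{-1,0}|^p+\sum_{j=0}^J\omega_j\mathbf 1_{\Omega_j^c}\sum_k|\xi_{jk}|^p\Big).$$
The first term in the parentheses has bounded expectation. By the Cauchy–Schwarz inequality, the term of level $j\ge0$ has expectation at most $2^{jp/2}\sigma_{2p}^p\,\mathbb P(\Omega_j^c)^{1/2}\lesssim1$. ∎

### 4.2 Proof of Theorem 3.1

**Reduction to $\varepsilon=1$.** Dividing $Y$ and $\theta$ by $\varepsilon$ leaves $\hat m$ unchanged and divides the loss by $\varepsilon^p$. We may therefore work with noise level $1$ and radius $\rho=R/\varepsilon$. Set
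$$s'=s-\frac1r+\frac1p,\qquad\delta=\frac{p-r(2s+1)}2,\qquad\mu=\frac{p-2}{2\nu}=p-\frac{ps'}\nu,\qquad A=t^{(p-2)_+}.$$
Here $s'>0$ and $2\nu>1$, and $\delta$ is only used when $r<p$. If $\delta\ge0$, then $p>2rs>2$, so $\mu>0$.

We shall bound the rescaled risk by a constant times $v$, where, in the order of the four cases,
$$v=\rho^{\frac p{2s+1}},\qquad v=\rho^{\frac p{2s+1}}A^{\frac{2s}{2s+1}},\qquad v=\rho^{\frac p{2s+1}}\,t^{\frac{2ps}{2s+1}+2},\qquad v=\rho^\mu\,t^{ps'/\nu}.$$
The assumptions on $N$ and $R$ give $t^2\lesssim\log\rho\le2|\log\varepsilon|$. So $\varepsilon^pv$ is at most a constant times the announced rate, and moreover $t^2\lesssim v$. By (4), it suffices to exhibit, for each $\theta\in\mathcal B^s_{r,\infty}(\rho)$, one pair $(m,a)$ such that $B(m)+\mathrm{pen}(m,a)\lesssim v$.

**The penalty.** For every strategy,
$$\mathrm p_j^a(d)\lesssim A\,\big(d+x_j^a(d)\big). \tag{9}$$
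For $p>2$, this is the second term of the minimum in (2). For $p\le2$, it follows from $d^{1-p/2}x^{p/2}\le d+x$.

**The bias.** Let $b_j(d)$ be the contribution of level $j$ to the bias when its $d$ largest coefficients in absolute value are kept. Suppose that $r<p$. Each discarded coefficient is at most $\rho2^{-j\nu}(d+1)^{-1/r}$ in absolute value. Writing $|\theta_{jk}|^p=|\theta_{jk}|^{p-r}|\theta_{jk}|^r$, we obtain
$$b_j(d)\le\omega_j(\rho2^{-j\nu})^p(d+1)^{1-\frac pr}=\rho^p2^{-jps}\Big(\frac{2^j}{d+1}\Big)^{\frac pr-1}. \tag{10}$$
In particular, $b_j(0)\le\rho^p2^{-jps'}$. Since $N\ge\rho^2$, the unobserved levels contribute
$$\sum_{j>J}b_j(0)\lesssim\rho^{p-2ps'}\le v\qquad(r<p). \tag{11}$$
In the sparse case, the last inequality holds because $2\nu>1$ gives $p-2ps'\le\mu$. In the intermediate and frontier cases, it holds because
$$s'=\frac{sr}p+\Big(s-\frac1r\Big)\Big(1-\frac rp\Big)\ge\frac s{2s+1}.$$

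#### 4.2.1 Homogeneous case

Here $r\ge p$, and Hölder's inequality gives $b_j(0)\le\rho^p2^{-jps}$ for $j\ge0$. Also $\mathrm p_j^H(|\Lambda_j|)\lesssim2^j$, because $n^{(1-p/2)_+}(\log n)^{p/2}\lesssim n$ for $n\ge1$.

Since $1\le\rho^2\le N$, there is $L\in\{0,\dots,J\}$ with $2^L\approx\rho^{2/(2s+1)}$. The corresponding model of $\mathcal M^H$ satisfies
$$B(m)+\mathrm{pen}(m,H)\lesssim\rho^p2^{-Lps}+2^{Lp/2}\lesssim v .$$

#### 4.2.2 Intermediate case

Here $r<p$ and $\delta<0$. Since $1\le A\lesssim\rho^p$ and $\rho^2\le N$, there is $L\in\{0,\dots,J\}$ with $2^L\approx(\rho A^{-1/p})^{2/(2s+1)}$. Let $m\in\mathcal M^I$ be the model with this $L$ that keeps the largest coefficients of each level.

The function $y\mapsto y\log(e2^j/y)$ increases on $(0,2^j]$, and $\log(e/\eta_l)\lesssim l+1$. So (9) gives $\mathrm p_j^I(|m_j|)\lesssim A2^j\eta_l(l+1)$ for $j=L+l$, and $\mathrm p_j^I(|m_j|)\lesssim A2^j$ for $j<L$. Hence
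$$\mathrm{pen}(m,I)\lesssim A\sum_{j<L}2^{jp/2}+A2^{Lp/2}\sum_{l\ge0}(l+1)^{-2}\lesssim A2^{Lp/2}\lesssim v. \tag{12}$$
For $j=L+l$, we have $|m_j|+1>2^j\eta_l$. So (10) gives
$$\sum_{j=L}^Jb_j(|m_j|)\le\rho^p2^{-Lps}\sum_{l\ge0}2^{lp\delta/r}(l+1)^{3(p/r-1)}\lesssim\rho^p2^{-Lps}\lesssim v. \tag{13}$$
Together with (11), this settles the case.

#### 4.2.3 Sparse and frontier cases

Here $\delta\ge0$, so $p>2$ and $r<p$. Take
$$m=\{(j,k)\in\Lambda^{(N)}:|\theta_{jk}|>t\}\in\mathcal M^S .$$
By (9), $\mathrm p_j^S(d)\lesssim t^{p-2}(J+1)d\lesssim t^pd$. Up to a constant, the contribution of a level $j\le J$ to $B(m)+\mathrm{pen}(m,S)$ is therefore at most
$$\omega_j\sum_k\min(|\theta_{jk}|,t)^p\le\min\Big(\omega_jt^{p-r}\sum_k|\theta_{jk}|^r,\ b_j(0)\Big)\le\min\big(t^{p-r}\rho^r2^{j\delta},\ \rho^p2^{-jps'}\big).$$

If $\delta=0$, the first bound sums to $(J+2)t^{p-r}\rho^r\lesssim v$.

If $\delta>0$, define the real number $j_*$ by $2^{j_*\nu}=\rho/t$. At $j=j_*$, both bounds equal $t^p(\rho/t)^\mu=v$. We use the first for $j\le j_*$ and the second for $j>j_*$. This gives two geometric series, each with sum $\lesssim v$.

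In both cases, adding (11) completes the proof of Theorem 3.1. ∎

### 4.3 Proof of Proposition 3.2

Take $u=p$ in Section 4.1.2. Applying (7) to the $i$ largest $U_k$ shows that, on $\Omega_j$, the $i$-th largest is at most $K\log(en/i)$. The first inequality of (6) then gives (8) for $\mathrm p_j^*$ and every model. So (4) holds for the new estimator.

For $n=|\Lambda_j|$, $0<\eta\le1$ and $d\le n\eta$, comparison with an integral gives
$$\mathrm p_j^*(d)\lesssim\int_0^{n\eta}\log^{p/2}\Big(\frac{en}y\Big)dy=n\eta\int_0^1\Big(\log\frac e\eta+\log\frac1z\Big)^{p/2}dz\lesssim n\eta\log^{p/2}\frac e\eta .$$
In particular, $\mathrm p_j^*(|\Lambda_j|)\lesssim2^j$ and $\mathrm p_j^*(d)\lesssim t^pd$. These are the only properties of the penalty used in Sections 4.2.1 and 4.2.3.

In Section 4.2.2, replace $A$ by $1$, including in $v$, and replace $\eta_l$ by $2^{-lp/2}(l+1)^{-2-p/2}$. This is allowed because every model is now available. The last display gives (12), the bound (11) still holds, and only the power of $l+1$ changes in (13). ∎
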